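\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\Cl}{\mathcal C}
\newcommand{\Ped}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\KL}{KL}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Recombination in Population-Based Optimization:\\
Optimal Tolerance to Nonconvexity and a Superpolynomial Separation}
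\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adding recombination to an optimizer can change which problems it solves with a polynomial evaluation budget. We determine the size of this effect for objectives on $\R^d$ that lie within $\Delta$ of a convex Lipschitz function. At fixed accuracy and up to logarithms, Gaussian mutation and selection tolerate $\Delta$ of order $1/d$ and no more. They fail already on a rounded distance function, for every population size, step-size schedule, and selection rule that breaks ties at random. Arithmetic recombination at any fixed positive rate raises the tolerance to order $1/\sqrt d$, which is the limit for all black-box algorithms. With midpoint recombination and binary tournaments, about $\sqrt d$ individuals and $\sqrt d$ generations suffice, so the budget is also nearly optimal in the dimension. The guarantees are global and concern the finite algorithm. They rest on a shape theorem valid for every measurable objective: under weak selection, two individuals from a recombining population of size about $\sqrt d$ are nearly independent Gaussians around a common center.
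\end{abstract}

\section{Introduction}\label{sec:intro}
A real-coded genetic algorithm is built from three rules. Selection favors candidates with lower objective values, recombination blends two candidates, and mutation perturbs the result. None of the rules estimates a derivative. The usual reason for combining them is the expectation that a population can follow the large-scale trend of a landscape whose fine structure would stop a local search.

The operator calculus of \citet{malo2026} asks which component of such an \emph{assembly} is responsible for its performance, and what can be guaranteed with finitely many evaluations. Its answer to the first question is first order and local to one population. Its answer to the second requires the whole empirical law to be close to a mean-field law in Wasserstein distance, or a separate finite-population argument. Neither answer says whether switching on one operator makes a class of problems tractable. We prove that it does, for the three operators above and for the class of approximately convex objectives. Table~\ref{tab:main} summarizes the result.

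\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}\toprule
Operators & Solved when & Budget & Superpolynomial when\\\midrule
Mutation and selection & $\Delta\le c/d$ & $O(d)$ & $\Delta\gg(\log d)^2/d$\\
\quad with any arithmetic recombination & $\Delta\le c/\sqrt{d\log d}$ & $O(d^3\log^7d)$ & \\
\quad with midpoint recombination & $\Delta\le c/\sqrt d$ & $O(d\log^4d)$ & \\
Any black-box algorithm & & $\Omega(d)$ & $\Delta\gg\sqrt{(\log d)/d}$\\\bottomrule
\end{tabular}
\caption{Tolerated distance $\Delta$ from convexity at fixed accuracy $\eps$. The entries follow from Corollary~\ref{cor:two}, Theorems~\ref{thm:budget} and~\ref{thm:plateau}, and Proposition~\ref{prop:blackbox}, which also give the dependence on $\eps$.}\label{tab:main}
\end{table}

The two exponents have a simple origin. To see through a perturbation of size $\Delta$, mutation needs a standard deviation $\sigma\gtrsim\Delta$ per coordinate. Along a single line of descent, mutation then adds $d\sigma^2$ per generation to the squared distance from the optimizer, while selection removes about $\sigma$. This forces $\sigma\lesssim1/d$. Recombination keeps $N$ individuals together, and their centroid pays only $d\sigma^2/N$. The remaining constraint is that the radius $\sigma\sqrt d$ of the population be small. The difficulty is to prove the first statement for arbitrary adaptive selection, and the second for discontinuous objectives and populations much smaller than the dimension.

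\paragraph{Contributions.}
\begin{enumerate}[label=(\arabic*),leftmargin=*,itemsep=2pt]
\item \emph{Gaussian shape of a finite population} (Section~\ref{sec:shape}). A coupling of two sampled individuals with conditionally independent Gaussian scale mixtures (Theorem~\ref{thm:shape}). It assumes no regularity of the objective, allows exact ranks, and has sampling error of order $\sqrt d/N$ up to a logarithm.
\item \emph{Optimal tolerance with a finite budget} (Sections~\ref{sec:drift}--\ref{sec:budget}). A global guarantee for tournament selection, arithmetic recombination, and Gaussian mutation with constant parameters (Theorem~\ref{thm:budget}). The algorithm uses comparisons only and reaches the black-box limit on $\Delta$ up to logarithms.
\item \emph{Necessity of recombination} (Section~\ref{sec:lower}). A superpolynomial lower bound for mutation--selection schemes on a rounded distance function (Theorem~\ref{thm:plateau}). It covers elitism, heavy-tailed steps, and parameter control with full knowledge of the optimizer.
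\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:related} compares the results with earlier work. Section~\ref{sec:setup} defines the algorithms and states the threshold theorem, which Sections~\ref{sec:shape}--\ref{sec:lower} establish. Section~\ref{sec:discussion} lists limitations. The longer proofs are in Appendices~\ref{app:shape}--\ref{app:plateau}, and the standard facts they use are in Appendix~\ref{app:facts}.

\section{Related Work and Scope of the Comparison}\label{sec:related}

\subsection{Closest results on populations and recombination}
\citet{borghi2023} prove convergence for a kinetic model of a genetic algorithm, and \citet{neto2026} study a mutation--selection method through its mean-field limit. For a crossover--mutation algorithm with bounded Lipschitz fitness and $d>2$, \citet[Theorem~1.3]{borghi2026} approximates the empirical law with sampling error $N^{-1/d}$ and a constant exponential in the time horizon. Such estimates do not give budgets polynomial in $d$. The recombinative strategy verified by \citet{malo2026} has a direct finite-population bound, but its contraction comes from a surrogate-gradient step. Our assembly has no such step, and we approximate only the law of a pair of individuals.

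The idea that averaging cancels harmful components of mutations is the \emph{genetic repair} principle of \citet{beyer1995}, developed through progress rates on the sphere. We do not claim this idea, nor the first separation in favor of crossover. \citet{jansen2005} construct functions on bit strings for which crossover is essential. \citet{friedrich2015} separate a mutation-only algorithm from a distribution-based one on OneMax with random noise. \citet{brandenberger2026} design operators and a two-dimensional objective for which generation, mutation, and recombination are all needed. Our separation uses standard continuous operators, applies to an established problem class, and identifies the threshold on both sides.

\subsection{Approximately convex objectives}
\citet{belloni2015} tolerate $\Delta$ of order $\eps/d$ by annealed hit-and-run sampling. \citet{singer2015} prove information-theoretic lower bounds. \citet{li2016} identify the polynomial-budget threshold $\max\{\eps^2/\sqrt d,\eps/d\}$ up to logarithms, reaching its first branch with a smoothed gradient estimator. Such estimators use objective values and have a better dependence on $\eps$ than our budget \citep{gasnikov2022}. Recent comparison-based methods \citep{scheinberg2026,richtarik2026} are also purpose-built. The black-box threshold is therefore known. What is new here, to our knowledge, is that a plain genetic algorithm attains it and loses it when recombination is removed.

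\subsection{Mathematical infrastructure}
Midpoint recombination with Gaussian mutation is the constant-variance infinitesimal model of quantitative genetics \citep{barton2017}. Treating the population as Gaussian is a classical approximation there \citep{lande1976}, and \citet{calvez2021} prove ergodicity for an infinite population under quadratic selection. The ancestral weights in our proof were studied for neutral pedigrees by \citet{derrida2000}. We combine these weights with the transport inequality of \citet{talagrand1996} and with reflection coupling \citep{lindvall1986}.

\section{Problem Setup and Tolerance Thresholds}\label{sec:setup}

\paragraph{Notation.}
The Euclidean norm is $\|\cdot\|$, $\sgn0=0$, and $\varphi$ is the standard normal density. We minimize $f\colon\R^d\to\R$ to accuracy $\eps\in(0,\frac14]$. A point is \emph{$\eps$-optimal} if its value is at most $f_*+\eps$, where $f_*:=\inf f$. Generation $k$ consists of points $X_i^k$, with centroid $m_k$ and spread $V_k:=N^{-1}\sum_i\|X_i^k-m_k\|^2$. The history through generation $k$ is $\F_k$.

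\begin{assumption}[Approximate convexity]\label{ass:convex}
The objective $f$ is measurable, and there is a convex $1$-Lipschitz function $g$ with a minimizer $y_*$ such that $\|y_*\|\le1$ and $\sup_y|f(y)-g(y)|\le\Delta$.
\end{assumption}

Write $\Cl_d(\Delta)$ for this class. Its members may be discontinuous and have arbitrarily many local minima. Populations start at the origin. For Lipschitz constant $L$ and initial distance $R$, divide $\eps$ and $\Delta$ by $LR$. An algorithm \emph{solves} $\Cl_d(\Delta)$ with budget $Q$ if, for each $f$ in the class, one of its first $Q$ evaluated points is $\eps$-optimal with probability at least $3/4$.

\begin{definition}[Recombining assembly]\label{def:assembly}
Fix a population size $N$, a mutation strength $\sigma>0$, a selection strength $\theta\in(0,1]$, and the law of a mixing weight $\xi\in[0,1]$. Given $\F_k$, the $N$ offspring are independent copies of
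\begin{equation}\label{eq:update}
(1-\xi)X_p^k+\xi X_{p'}^k+\sigma Z,
\end{equation}
where $p,p',\xi,Z$ are independent, $Z\sim\mathcal N(0,I_d)$, and $p,p'$ have law
\begin{equation}\label{eq:weights}
w_i^k=\frac1N\Bigl(1-\frac\theta N\sum_{j=1}^N\sgn\bigl(f(X_i^k)-f(X_j^k)\bigr)\Bigr).
\end{equation}
The \emph{mixing coefficient} is $\alpha:=2\E[\xi(1-\xi)]$, and $\rho:=1-\alpha/2$.
\end{definition}

Formula~\eqref{eq:weights} describes a binary tournament that the better contestant wins with probability $(1+\theta)/2$. \emph{Midpoint recombination} is $\xi\equiv\frac12$, with $\alpha=\frac12$. Taking midpoints for only a fraction of the offspring, as in \citet{malo2026}, multiplies $\alpha$ by that fraction. Recombination is switched off exactly when $\alpha=0$. Constants $c,C$ depend only on $\alpha$ and may change from line to line.

For the lower bound we allow much more than switching off recombination.

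\begin{definition}[Mutation--selection scheme]\label{def:scheme}
Each generation is produced in three steps.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=2pt]
\item Using the entire history, fresh randomness, and full knowledge of $f$, the scheme chooses a \emph{plan}: the number of offspring and, for each offspring $i$, a parent index $p(i)$ and a variance $v_i\ge0$.
\item Ties are broken at random: a permutation $\pi$ of the current individuals is drawn uniformly among those that preserve objective values.
\item The offspring are $X_i^{k+1}=X^k_{\pi(p(i))}+\sqrt{v_i}\,Z_i$, with independent $Z_i\sim\mathcal N(0,I_d)$.
\end{enumerate}
The scheme has budget $Q$ if each generation has at most $Q$ members and at most $Q$ offspring in the whole run have $v_i>0$. It is \emph{synchronous} if the $v_i$ agree within each generation.
\end{definition}

An offspring with $v_i=0$ is a survivor. The definition thus includes generational, steady-state, $(\mu,\lambda)$, and $(\mu+\lambda)$ methods with tournament, truncation, or Boltzmann selection and random tie-breaking. It includes simulated annealing with lazy Metropolis acceptance. Random variances give isotropic Cauchy and stable mutations. The assembly with $\alpha=0$ is a synchronous scheme.

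\begin{theorem}[Tolerance thresholds]\label{thm:main}
Fix $\eps\in(0,\frac14]$ and $\gamma>0$. For all sufficiently large $d$:
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=2pt]
\item \emph{Without recombination.} If $\gamma>1$, a mutation--selection scheme that uses only comparisons solves $\Cl_d(d^{-\gamma})$ with budget $O(d)$. If $\gamma<1$, every mutation--selection scheme needs budget $\exp(\Omega(d^{(1-\gamma)/2}))$.
\item \emph{With recombination.} If $\gamma>\frac12$, then for every fixed mixing law with $\alpha>0$ and suitable $(N,\sigma,\theta)$, the assembly solves $\Cl_d(d^{-\gamma})$ with a polynomial budget. For midpoint recombination the budget is $O(d\log^4d)$.
\item \emph{Any algorithm.} If $\gamma<\frac12$, every black-box algorithm needs budget $\exp(\Omega(d^{1-2\gamma}))$.
\end{enumerate}
\end{theorem}

\section{Gaussian Shape of a Finite Population}\label{sec:shape}

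A population of about $\sqrt d$ points spans a small subspace, and its empirical law is far from any isotropic Gaussian. A tournament, however, involves only two individuals. It therefore suffices to describe a sampled pair, conditionally on the population some $B$ generations earlier.

\begin{theorem}[Gaussian shape]\label{thm:shape}
Let $\alpha>0$, let $B\ge2$ be an integer, and let $\theta\le\min\{\alpha/2,1/B\}$. Run~\eqref{eq:update} from any deterministic population, with any selection probabilities that are measurable functions of the past populations and satisfy $|Nw_i^k-1|\le\theta$. Let $\Ped$ be the \emph{pedigree}, the list of all triples $(p,p',\xi)$ used to form generations $1,\dots,B$. Let $I,J$ be independent uniform indices, independent of the run. On an extension of the probability space there are random vectors $M,G,G'$ such that:
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=2pt]
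\item \emph{Center.} $M$ is a function of $\Ped$, and $\E\|M-m_0\|^2\le C(\theta^2+N^{-1})V_0$.
\item \emph{Shape.} Given $\Ped$, the vectors $G,G'$ are independent copies of $M+sW$, where $W\sim\mathcal N(0,I_d)$ and $s\in[\sigma,\sigma\sqrt B]$ is a random scale independent of $W$. For midpoint recombination, $s\equiv\sigma\sqrt2$.
\item \emph{Error.} Both $\Prob\bigl((X_I^B,X_J^B)\ne(G,G')\bigr)$ and $\sigma^{-1}\E\bigl[\|X_I^B-G\|+\|X_J^B-G'\|\bigr]$ are at most
\begin{equation}\label{eq:shape-error}
C\Bigl(B\theta+\frac{B\sqrt d}N+\rho^{B/2}\bigl(\sqrt d+\sqrt{V_0}/\sigma\bigr)\Bigr).
\end{equation}
\end{enumerate}
\end{theorem}

The three terms account for selection, shared ancestry, and memory of the initial population. The first contains no factor of $d$. The last is negligible after logarithmically many generations, so the theorem can be reapplied along a run of any length without growth of the error.

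\paragraph{Structure of the proof.}
Given the pedigree, each individual is a linear combination of earlier mutations. Selection makes these mutations dependent on the pedigree, but at a total entropy cost of at most $2NB\theta^2$. The transport inequality converts this cost into a displacement of order $\sigma\theta$ per mutation. Once the mutations are replaced by independent ones, the pair is Gaussian, with a covariance determined by ancestral weights. The last mutation turns closeness into equality with high probability. Appendix~\ref{app:shape} gives the details.

\section{Tournament Drift on Gaussian Populations}\label{sec:drift}

For $m\in\R^d$ put
\[
\Psi_m(y,y'):=\langle m-y_*,\,y-y'\rangle\,\sgn\bigl(f(y)-f(y')\bigr).
\]
This is positive when the winner of the comparison lies further than the loser in the direction from $m$ to $y_*$. By~\eqref{eq:weights} and antisymmetry, the \emph{selection differential} $h_k:=\sum_iw_i^kX_i^k-m_k$ satisfies
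\begin{equation}\label{eq:differential}
2\langle m-y_*,h_k\rangle=-\frac\theta{N^2}\sum_{i,j}\Psi_m(X_i^k,X_j^k).
\end{equation}

\begin{proposition}[Gaussian certificate]\label{prop:drift}
Let $d\ge4$, $0<\sigma\le\bar s\le\eps/(48\sqrt d)$, and $f\in\Cl_d(\Delta)$ with $\Delta\le\sigma\eps/80$. Suppose that
\[
g(m)-g(y_*)\ge\eps/2,\qquad\|m-y_*\|\le10,\qquad\|M-m\|\le\eps/16.
\]
Let $G,G'$ be independent copies of $M+sW$, with $s\in[\sigma,\bar s]$ independent of $W\sim\mathcal N(0,I_d)$. Then, with $c_1:=\varphi(4)/112$ and $\omega:=\sqrt d\,\bar s/\sigma$,
\[
\E\,\Psi_m(G,G')\ge c_1\sigma\eps/\omega-40\,\bar s\,e^{-d/2}.
\]
If $s\equiv\bar s$, the same bound holds with $\omega:=\bar s/\sigma$.
\end{proposition}

The proof restricts $f$ to lines parallel to $m-y_*$. On a typical line the perturbation can alter a comparison only within a short interval, and this cannot reverse the drift.

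\begin{proof}
Put $D=\|m-y_*\|$, $\mathbf e=(m-y_*)/D$, and $b=\sigma\eps/(4D)$. Since $\eps/2\le D\le10$, we have $2\Delta\le b\le\sigma$. Write $W=T\mathbf e+Y$ with $Y\perp\mathbf e$. By symmetry,
\begin{equation}\label{eq:drift-sym}
\E\,\Psi_m(G,G')=2D\,\E\bigl[sT\sgn(f(G)-f(G'))\bigr].
\end{equation}

Condition on $s$, $Y$, and $u:=f(G')$, and suppose $\|Y\|\le2\sqrt d$. Let $y(t)=M+s(t\mathbf e+Y)$. The point $y_0=y(-2\sqrt d)$ is within $\eps/8$ of $m$, so $g(y_0)-g(y_0-D\mathbf e)\ge\eps/4$. By convexity, $t\mapsto g(y(t))$ has slope at least $b$ on $[-2\sqrt d,\infty)$. Let $t_0$ be the first point of this half-line at which $g(y(t))\ge u$. Define $\psi(t)=\sgn(f(y(t))-u)$ on the half-line and $\psi=-1$ to its left. Then $\psi=-1$ on $(-\infty,t_0-\frac12)$ and $\psi=1$ on $(t_0+\frac12,\infty)$. Hence
\[
\int t\,\psi(t)\varphi(t)\,dt=\int t\,(\psi(t)+1)\varphi(t)\,dt
\ge2\varphi(t_0+\tfrac12)-2\int_{t_0-1/2}^{t_0+1/2}\max\{-t,0\}\varphi(t)\,dt.
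\]
The right side equals $2\varphi(|t_0|+\frac12)$ if $|t_0|\ge\frac12$. Otherwise it is at least $4\varphi(1)-2\varphi(0)>2\varphi(4)$. It is thus always positive, and at least $2\varphi(4)$ when $|t_0|\le\frac72$. The modification of $\psi$ to the left of the half-line changes the integral by at most $2\varphi(2\sqrt d)\le e^{-d/2}$, and $\Prob(\|Y\|>2\sqrt d)\le e^{-d/2}$. Therefore
\begin{equation}\label{eq:drift-line}
\E\bigl[sT\sgn(f(G)-f(G'))\bigr]\ge2\varphi(4)\,\sigma\,\Prob\bigl(\|Y\|\le2\sqrt d,\ |t_0|\le\tfrac72\bigr)-2\bar se^{-d/2}.
\end{equation}

It remains to bound the probability. Let $\mathcal I$ be the interval of length $6\sigma\omega$ centered at $g(M)$, or at $\E g(G)$ in the constant-scale case. Call a sample \emph{typical} if $|T|\le2$, $\|Y\|\le2\sqrt d$, and $g(G)\in\mathcal I$. Each of the first two conditions fails with probability at most $\frac14$. In the general case they imply the third. In the constant-scale case the third fails with probability at most $\frac14$, because $\operatorname{Var}g(G)\le\bar s^2$. So a sample is typical with probability at least $\frac14$.

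Divide $\mathcal I$ into at most $7\sigma\omega/b$ cells of length at most $b$. By Cauchy--Schwarz, both samples are typical and have $g$-values in the same cell with probability at least $b/(112\sigma\omega)=\eps/(448D\omega)$. On that event $|g(y(T))-u|\le\frac32b$, so $|t_0-T|\le\frac32$ and $|t_0|\le\frac72$. Substitute this into~\eqref{eq:drift-line} and~\eqref{eq:drift-sym}.
\end{proof}

\begin{remark}[Why the certificate is restricted]\label{rem:restricted}
Theorem~5.2 of \citet{malo2026} requires a drift inequality for every law supported in a region, including point masses. Selection and recombination leave a point mass unchanged, and Gaussian mutation forces the region to be $\R^d$. For our operators the hypothesis would give $\frac12\sigma^2\operatorname{Tr}D^2\Upsilon\le-\lambda\Upsilon$ with $\Upsilon\ge0$ and $\lambda>0$. Integration against the principal Dirichlet eigenfunction of a large ball then yields $\Upsilon\equiv0$. Theorem~\ref{thm:shape} allows us to test only the populations that the assembly produces.
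\end{remark}

A single parent with two offspring produces an exactly Gaussian pair. This gives the positive result without recombination.

\begin{corollary}[Tolerance of order $1/d$]\label{cor:two}
Let $d\ge C\log(1/\eps)$ and $\sigma=c_1\eps/(8d)$. The $(1,2)$ strategy, which moves to the better of two independent $\mathcal N(0,\sigma^2I_d)$ perturbations of its current point, solves $\Cl_d(\sigma\eps/80)$ with budget $O(d/\eps^2)$.
\end{corollary}

\begin{proof}
Stop when the current point $y$ has $g(y)-g(y_*)<\eps/2$, in which case it is $\eps$-optimal, or when $\|y-y_*\|>10$. Before that, the expected change of $\|y-y_*\|^2$ is at most $-\E\Psi_y(G,G')+2d\sigma^2\le-c_1\sigma\eps/2$. By optional stopping, the mean stopping time is at most $2/(c_1\sigma\eps)$, and the second exit has probability at most $1/100$. Markov's inequality finishes the proof.
\end{proof}

\section{From Gaussian Certificates to Finite Evaluation Budgets}\label{sec:budget}

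For $\alpha>0$ put $\ell:=\log(d/\eps)$ and $B:=\lceil12\ell/\alpha\rceil$, and define
\begin{equation}\label{eq:parameters}
(\beta,\omega):=\begin{cases}(2,\sqrt2)&\text{for midpoint recombination},\\(B,\sqrt{Bd})&\text{otherwise},\end{cases}
\qquad\sigma:=\frac{\eps}{48\sqrt{\beta d}}.
\end{equation}

\begin{theorem}[Global finite-budget guarantee]\label{thm:budget}
For each $\alpha>0$ there are $c_0,C_0>0$ with the following property. Let $d\ge C_0\log^4(1/\eps)$, let $\sigma$ be as in~\eqref{eq:parameters}, and suppose that
\[
\Delta\le\frac{\sigma\eps}{80}=\frac{\eps^2}{3840\sqrt{\beta d}},\qquad0<\theta\le\frac{c_0\eps}{\omega\ell^2},\qquad N\ge\frac{C_0\,\omega\sqrt d}\theta.
\]
Then for every $f\in\Cl_d(\Delta)$, with probability at least $3/4$, the assembly reaches a generation $k\le C_0\omega/(\theta\sigma\eps)$ with
\begin{equation}\label{eq:success}
\frac1N\sum_{i=1}^Nf(X_i^k)\le f_*+\eps.
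\end{equation}
\end{theorem}

\paragraph{Using the guarantee.}
Take the largest permitted $\theta$ and the smallest permitted $N$. Midpoint recombination then uses $O(\sqrt d\,\ell^2/\eps)$ individuals and $O(\sqrt d\,\ell^2/\eps^3)$ generations, for a budget of $O(d\,\ell^4/\eps^4)$. Any other mixing law with $\alpha>0$ uses $O(d^3\ell^7/\eps^4)$ evaluations. Inequality~\eqref{eq:success} controls the population's mean objective, and in particular supplies an $\eps$-optimal candidate. Keeping the best point of $n$ independent runs reduces the failure probability to $4^{-n}$. If $d$ is below the stated bound, add coordinates on which $f$ does not depend. Strictly increasing transformations of $f$ leave the run unchanged.

\paragraph{Structure of the proof.}
The Lyapunov function is the squared distance from the centroid to $y_*$, read $B$ generations ahead. Identity~\eqref{eq:differential} expresses its leading increment through a sampled pair. Theorem~\ref{thm:shape} replaces that pair by $(G,G')$, and Proposition~\ref{prop:drift} gives a decrease of order $\theta\sigma\eps/\omega$. The condition on $N$ makes this dominate the sampling term $d\sigma^2/N$. Appendix~\ref{app:budget} controls the remaining terms and the probability of leaving the ball in which the certificate holds.

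\section{Lower Bounds}\label{sec:lower}

\subsection{Mutation and selection on a rounded distance}
The hard instance is a distance function reported with finite precision.

\begin{theorem}[Plateau barrier]\label{thm:plateau}
Let $d\ge4$, $0<\Delta\le\eps$, and $\|y_*\|=1$, and let
\[
f(y)=\Delta\bigl\lfloor\|y-y_*\|/\Delta\bigr\rfloor\in\Cl_d(\Delta).
\]
A mutation--selection scheme with budget $Q$ produces an $\eps$-optimal point with probability at most
\[
11\,Q^2\exp\Bigl(-\tfrac1{62}\sqrt{d\Delta/\eps}\Bigr).
\]
For a synchronous scheme the probability is at most $6\,Q^2\exp\bigl(-d\Delta/(768\eps)\bigr)$.
\end{theorem}

For fixed $\eps$ and $\Delta=\eps^2/(5500\sqrt d)$, the midpoint assembly solves this instance with $O(d\log^4d)$ evaluations. With recombination switched off it needs $\exp(\Omega(\sqrt d))$ evaluations, however its parameters are retuned or adapted.

\paragraph{Structure of the proof.}
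One Gaussian lineage is unlikely to cross a plateau, because it drifts away from $y_*$. This alone is insufficient, since selection might accumulate small fluctuations over many generations. We therefore follow the descendants of each individual that passes the middle of the plateau. While they share one objective value, the scheme can change their number but cannot prefer one to another. Their averages then yield supermartingales, which show that the family drifts back before selection can act within it. The proof is in Appendix~\ref{app:plateau}.

\subsection{The black-box limit}
The following bounds are not new in substance. Part~(a) adapts the hidden-direction constructions of \citet{singer2015} and \citet{li2016}. We include a proof because our domain is unconstrained.

\begin{proposition}[Limits for all algorithms]\label{prop:blackbox}
Consider a randomized algorithm that makes $Q$ evaluations.
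\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=2pt]
\item If $0<\Delta\le32\eps^3$, its success probability on some $f\in\Cl_d(\Delta)$ is at most $2Q\exp(-d\Delta^2/(2048\eps^4))$.
\item Its success probability on some $f\in\Cl_d(0)$ is at most $2Q/d$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $v$ be a uniform unit vector. For (a), put $a=\Delta/(32\eps^2)\le\eps$ and define
\[
n_v(y)=\max\{\langle z,y\rangle:\|z\|\le1,\ |\langle z,v\rangle|\le a\},\qquad
g_v(y)=\max\{n_v(y),\,4\eps(1-\langle v,y\rangle)\}.
\]
The function $g_v$ is convex and $1$-Lipschitz. With $t=\langle v,y\rangle$ it is at least $\max\{a|t|,4\eps(1-t)\}$, with equality at $y=tv$. It therefore has a minimizer $tv$ with $0<t<1$ and value at most $\eps$.

On the cone $\{|\langle v,y\rangle|\le a\|y\|\}$ we have $n_v(y)=\|y\|$. There $g_v$ agrees with $g_0(y):=\max\{\|y\|,4\eps\}$ if $\|y\|\ge8\eps$, and otherwise differs from it by at most $32\eps^2a=\Delta$. Let $f$ equal $g_0$ on the cone and $g_v$ elsewhere. Then $f\in\Cl_d(\Delta)$, $f_*\le\eps$, and the cone contains no $\eps$-optimal point. Until it leaves the cone, the run on $f$ agrees with the run on $g_0$, which is independent of $v$. Each query of the latter run lies outside the cone with probability at most $2e^{-da^2/2}$.

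For (b), take $f(y)=\|y-v\|$ and assume $Q\le d$. Each query reveals at most the coordinate of $v$ along one new orthogonal direction. By rotational invariance, the projection of $v$ on the span of the queries has mean square at most $Q/d$. Success requires its square to be at least $15/16$. In both parts, averaging over $v$ gives the instance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\Delta=d^{-\gamma}$. Part~(a) follows from Corollary~\ref{cor:two} and Theorem~\ref{thm:plateau}, part~(b) from Theorem~\ref{thm:budget}, and part~(c) from Proposition~\ref{prop:blackbox}(a).
\end{proof}

\section{Discussion and Limitations}\label{sec:discussion}

\paragraph{What the thresholds provide.}
The results attribute performance to an operator over a whole run and a whole problem class. Up to logarithms, recombination multiplies the tolerated nonconvexity by $\sqrt d$, and no further operator can improve on it. Its role in the proof is indirect. The expected motion of the centroid comes entirely from selection, while recombination maintains a population on which comparisons are informative.

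\paragraph{What is not proved.}
Logarithmic gaps remain in Table~\ref{tab:main}. Without recombination, our bounds also leave a gap in the accuracy, between $\eps^2/d$ and $\eps/d$. With recombination, the tolerance $\eps^2/\sqrt d$ is nearly optimal only for $\eps\gtrsim d^{-1/2}$. We do not claim that the factor $\eps^{-4}$, or the factor $d^3$ for general mixing laws, is necessary. The constants are not meant as practical settings. Theorem~\ref{thm:budget} requires weak selection and parameters chosen from $d$ and $\eps$, and it bounds a hitting time.

\paragraph{Scope of the separation.}
Theorem~\ref{thm:plateau} uses both isotropy and random tie-breaking. It does not cover covariance adaptation, finite-difference drift, inherited step sizes, or rules that distinguish equally good individuals by their positions or past offspring. Some of these mechanisms pool information across candidates, and gradient estimation is known to reach the same tolerance as recombination.

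\appendix

\section{Standard Facts}\label{app:facts}
Here $\gamma_n$ is the standard Gaussian law on $\R^n$, $W_2$ is the $2$-Wasserstein distance, and $\KL$ is relative entropy.
\begin{enumerate}[label=(F\arabic*),leftmargin=*,itemsep=2pt]
\item For every law $\nu$ on $\R^n$, $W_2^2(\nu,\gamma_n)\le2\KL(\nu\,\|\,\gamma_n)$ \citep{talagrand1996}. Optimal couplings can be chosen measurably in $\nu$ \citep[Corollary~5.22]{villani2009}.
\item There is a coupling of $X\sim\mathcal N(y,\sigma^2I_d)$ and $X'\sim\mathcal N(y',\sigma^2I_d)$ with $\Prob(X\ne X')\le\|y-y'\|/\sigma$ and $\E\|X-X'\|=\|y-y'\|$. Indeed, under the reflection coupling of Brownian motions \citep{lindvall1986}, their distance is a one-dimensional Brownian motion absorbed at zero.
\item An $n\times d$ standard Gaussian matrix $Z$ satisfies $\E\|Z\|_{\rm op}^2\le C(n+d)$ \citep[Section~4.4]{vershynin2018}.
\item For $W\sim\gamma_d$ and $1$-Lipschitz $g$, $\operatorname{Var}g(W)\le1$ and $\Prob(\|W\|>2\sqrt d)\le e^{-d/2}$ \citep{boucheron2013}. A uniform unit vector $v$ satisfies $\Prob(|v_1|>a)\le2e^{-da^2/2}$ \citep{ball1997}.
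\end{enumerate}
We also use Ville's inequality: a nonnegative supermartingale started at $x$ ever reaches $y$ with probability at most $x/y$.

\section{Gaussian Shape: Proofs}\label{app:shape}

\subsection{Ancestral weights}
Assume the hypotheses of Theorem~\ref{thm:shape}. Regard $X^k$ and the mutations $Z^k$ as $N\times d$ matrices. Then $X^k=P_kX^{k-1}+\sigma Z^k$, where each row of the stochastic matrix $P_k$ has the form $(1-\xi)\mathbf e_p+\xi\mathbf e_{p'}$. With $A_j:=P_B\cdots P_{j+1}$ and $A_B$ the identity,
\begin{equation}\label{eq:unrolled}
X^B=A_0X^0+\sigma\sum_{j=1}^BA_jZ^j.
\end{equation}
For a matrix $u$ with rows $u_1,\dots,u_N$, write $\bar u$ for the mean row and $V(u):=N^{-1}\sum_i\|u_i-\bar u\|^2$. Let $a_j$ be the mean row of $A_j$, and let $M$ be the mean row of $A_0X^0$. Write $\E_Z$ for expectation given all of $Z^1,\dots,Z^B$.

\begin{lemma}[Pedigree estimates]\label{lem:pedigree}
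For $1\le j\le B$:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*,itemsep=2pt]
\item $\E V(A_0X^0)\le\rho^BV_0$ and $\E\|M-m_0\|^2\le C(\theta^2+N^{-1})V_0$;
\item $\E_Z\|a_j\|^2\le C/N$;
\item for midpoint recombination, $\E\bigl|\|(A_j)_I\|^2-2^{j-B}\bigr|\le C/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on all mutations and on the pedigree before generation $k$. The mutations $Z^k,\dots,Z^B$ are independent of everything drawn before them, so the rows of $P_k$ are still i.i.d., with parents drawn from $w=w^{k-1}$. For a matrix $u$ determined by the conditioning, put $u^w=\sum_iw_iu_i$. The bound on $w$ gives
\[
\|u^w-\bar u\|^2\le\theta^2V(u),\qquad\sum_iw_i\|u_i-u^w\|^2\le(1+\theta)V(u).
\]
Since $\E[(1-\xi)^2+\xi^2]=1-\alpha$ and $(1-\alpha)(1+\theta)\le\rho$, the rows of $P_ku$ are i.i.d.\ with mean $u^w$ and total variance at most $\rho V(u)$. Hence, conditionally,
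\begin{equation}\label{eq:one-step}
\E V(P_ku)\le\rho V(u),\qquad\E\,\overline{P_ku}=u^w,\qquad\E\|\overline{P_ku}-u^w\|^2\le V(u)/N.
\end{equation}

For (i), iterate from $u=X^0$. After $n$ steps, the next increment of the mean row has mean square at most $(\theta^2+N^{-1})\rho^nV_0$. Sum the $L^2$ norms of the increments.

For (ii), let $u^0$ be the identity matrix and $u^n=P_{j+n}u^{n-1}$. Then $V(u^0)\le1$ and $\|\bar u^0\|^2=1/N$. The entries are nonnegative, so $0\le u^w\le(1+\theta)\bar u$ coordinatewise. By~\eqref{eq:one-step},
\[
\E_Z\|\bar u^{n+1}\|^2\le(1+\theta)^2\,\E_Z\|\bar u^n\|^2+\rho^n/N.
\]
As $B\theta\le1$, this gives $\E_Z\|\bar u^n\|^2\le C/N$ for all $n\le B-j$.

For (iii), each row of $u^n$ consists of nonnegative integer multiples of $2^{-n}$ that sum to one. Thus $\|u_i^n\|^2-2^{-n}\ge0$. Let $x_n$ be the expected average of these differences. A row of $P_ku$ has conditional mean square $\frac12\sum_iw_i\|u_i\|^2+\frac12\|u^w\|^2$. Therefore $x_{n+1}\le\frac12(1+\theta)x_n+C/N$, and $x_0=0$.
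\end{proof}

\subsection{Proof of Theorem~\ref{thm:shape}}
Part~(a) is Lemma~\ref{lem:pedigree}(i). We construct $G,G'$ in three steps.

\paragraph{Separating mutations from the pedigree.}
Let $\mathbf Z=(Z^1,\dots,Z^{B-1})$, with standard Gaussian law $\gamma$. Under uniform parent selection, $\mathbf Z$ and $\Ped$ would be independent. Relative to that product law, the actual law of $(\mathbf Z,\Ped)$ has a density equal to the product of the factors $Nw_p^{k-1}$ over the $2NB$ parent choices. Each choice contributes at most $\sum_iw_i\log(Nw_i)\le N^{-1}\sum_i(Nw_i-1)^2\le\theta^2$ to the relative entropy. The chain rule gives
\[
\E\,\KL\bigl(\operatorname{Law}(\mathbf Z\mid\Ped)\,\|\,\gamma\bigr)\le2NB\theta^2.
\]
By (F1), applied given $\Ped$, there is $\tilde{\mathbf Z}\sim\gamma$, independent of $\Ped$, with $\E\sum_{j,l}\|Z_l^j-\tilde Z_l^j\|^2\le4NB\theta^2$. We construct it independently of $(I,J,Z^B)$.

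Put $Y_i=X_i^B-\sigma Z_i^B$ and $U_i=\sum_{j=1}^{B-1}(A_j\tilde Z^j)_i$. By~\eqref{eq:unrolled}, Cauchy--Schwarz, and Lemma~\ref{lem:pedigree},
\begin{align}
\E\|Y_I-M-\sigma U_I\|
&\le\E\sqrt{V(A_0X^0)}+\sigma\,\E\sum_{j=1}^{B-1}\sum_{l=1}^Na_{j,l}\|Z_l^j-\tilde Z_l^j\|\notag\\
&\le\rho^{B/2}\sqrt{V_0}+\sigma\sqrt{CB/N}\sqrt{4NB\theta^2}
\le\rho^{B/2}\sqrt{V_0}+C\sigma B\theta.\label{eq:transport}
\end{align}
The same bound holds for $J$.

\paragraph{Removing shared ancestry.}
Let $\kappa_{il}=\sum_{j=1}^{B-1}\langle(A_j)_i,(A_j)_l\rangle\ge0$. Rows of stochastic matrices have norm at most one, and rows of $A_{B-1}=P_B$ have squared norm at least $\frac12$. Hence $\frac12\le\kappa_{ii}\le B-1$. Given $(\Ped,I,J)$, the pair $(U_I,U_J)$ is centered Gaussian, and we can write
\[
U_I=\sqrt{\kappa_{II}}\,W_1,\qquad U_J=\sqrt{\kappa_{JJ}}\bigl(rW_1+\sqrt{1-r^2}\,W_1'\bigr),\qquad r=\kappa_{IJ}/\sqrt{\kappa_{II}\kappa_{JJ}},
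\]
with conditionally independent standard Gaussians $W_1,W_1'$. Since $1-\sqrt{1-r^2}\le r$,
\begin{equation}\label{eq:kinship}
\E\|U_J-\sqrt{\kappa_{JJ}}\,W_1'\|\le2\sqrt d\,\E\kappa_{IJ}=2\sqrt d\sum_{j=1}^{B-1}\E\|a_j\|^2\le CB\sqrt d/N.
\end{equation}
Set $\hat Y=M+\sigma\sqrt{\kappa_{II}}\,W_1$ and $\hat Y'=M+\sigma\sqrt{\kappa_{JJ}}\,W_1'$. For midpoint recombination, replace both square roots by $1$. By Lemma~\ref{lem:pedigree}(iii), each replacement moves the point in expectation by at most $\sigma\sqrt d\,\E|\kappa_{II}-1|\le\sigma\sqrt d\,(CB/N+2^{1-B})$. Together with~\eqref{eq:transport} and~\eqref{eq:kinship}, this bounds $\sigma^{-1}\E[\|Y_I-\hat Y\|+\|Y_J-\hat Y'\|]$ by~\eqref{eq:shape-error}.

\paragraph{Using the last mutation.}
The matrix $Z^B$ is independent of everything constructed so far. If $I=J$, give the second sample a fresh last mutation. This costs $1/N$ in probability and at most $2\sigma\sqrt d/N$ in expected distance. Now apply (F2) independently to the two samples, with centers $(Y_I,\hat Y)$ and $(Y_J,\hat Y')$. We obtain $G=\hat Y+\sigma\hat Z$ and $G'=\hat Y'+\sigma\hat Z'$ satisfying (c), where $\hat Z,\hat Z'$ are independent standard Gaussians, independent of $(\Ped,I,J,W_1,W_1')$.

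Given $(\Ped,I,J)$, the vectors $G,G'$ are independent isotropic Gaussians centered at $M$. Their scales are $\sigma\sqrt{1+\kappa_{II}}$ and $\sigma\sqrt{1+\kappa_{JJ}}$, or $\sigma\sqrt2$ in the midpoint case. Since $I,J$ are i.i.d.\ given $\Ped$, part~(b) follows.\qed

\subsection{Size of the selection differential}
The elementary bound $\|h_k\|\le\theta\sqrt{V_k}$ is too large when $N\ll d$. The pedigree gives a better one.

\begin{lemma}[Selection differential]\label{lem:differential}
Under the hypotheses of Theorem~\ref{thm:shape}, put $\Lambda^2:=\sigma^2(Bd/N+B^2)$. Then $\E\|h_n\|^2\le C\theta^2(\Lambda^2+\rho^nV_0)$ for $0\le n\le B$.
\end{lemma}

\begin{proof}
We treat $n=B$; shorter windows are identical. Multiply~\eqref{eq:unrolled} on the left by the row vector $(w_i^B-1/N)_i$, whose entries sum to zero and are at most $\theta/N$ in absolute value. The first term has norm at most $\theta\sqrt{V(A_0X^0)}$. In the second, the coefficient of $\sigma Z_l^j$ is at most $\theta a_{j,l}$ in absolute value. Its squared norm is therefore at most $\theta^2\sigma^2\|Z\|_{\rm op}^2\sum_j\|a_j\|^2$, where $Z$ is the $NB\times d$ matrix of all mutations. Apply Lemma~\ref{lem:pedigree}(ii) given $Z$, and then (F3).
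\end{proof}

\section{Finite-Budget Guarantee: Proof}\label{app:budget}

We prove Theorem~\ref{thm:budget}. In this appendix, $o(1)$ denotes a quantity that tends to zero as $c_0\to0$ and $C_0\to\infty$, uniformly in all other parameters for fixed $\alpha$. Constants $C$ do not depend on $c_0,C_0$. Put $\bar s=\sigma\sqrt\beta$ and $\Gamma=\sigma\eps/\omega\ge\sigma^2\sqrt d/\omega$. The hypotheses give
\begin{equation}\label{eq:small}
\beta\le B\le C\ell,\quad B^4=o(1)\,d,\quad B^2\theta=o(1)\frac\eps\omega,\quad\frac{\sqrt d}N=o(1)\frac\theta\omega,\quad\rho^{B/2}\le\Bigl(\frac\eps d\Bigr)^3.
\end{equation}
In particular, Theorem~\ref{thm:shape} applies to every window of $B$ generations.

\subsection{Spread}
We first show that, for all $k$ and all $v\ge4d\sigma^2/\alpha$,
\begin{equation}\label{eq:spread}
\E[V_{k+1}\mid\F_k]\le\rho V_k+d\sigma^2,\qquad\E V_k\le\frac{2d\sigma^2}\alpha,\qquad\Prob(V_k>v)\le\frac{Cd^2\sigma^4}{Nv^2}.
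\end{equation}
Since $\alpha\beta\ge1$, every $v\ge\eps^2/16$ is permitted.

For $k\ge1$, let $z_k=\sum_iw_i^{k-1}X_i^{k-1}$ be the conditional mean of an offspring, and put $V_k'=N^{-1}\sum_i\|X_i^k-z_k\|^2\ge V_k$. As in~\eqref{eq:one-step}, $\E[V_k'\mid\F_{k-1}]\le\rho V_{k-1}+d\sigma^2$. With $V_0=0$ this proves the first two claims.

Let $\nu_k=\|X_1^k-z_k\|_{L^4}$. If $U,U'$ are i.i.d.\ centered vectors and $a,b\ge0$ satisfy $a+b=1$, expansion gives
\[
\E\|aU+bU'\|^4\le(a^4+6a^2b^2+b^4)\,\E\|U\|^4\le(1-2ab)\,\E\|U\|^4.
\]
A selected parent in generation $k$ is at $L^4$ distance at most $(1+\theta)\nu_k$ from $z_k$. Moreover,
\[
z_{k+1}-z_k=(m_k-z_k)+\sum_i(w_i^k-1/N)(X_i^k-z_k)
\]
has $L^4$ norm at most $(2N^{-1/2}+\theta)\nu_k$, because $m_k-z_k$ averages $N$ conditionally i.i.d.\ centered vectors. Apply the fourth-moment inequality, given $\F_k$, to the two parents centered at $z_{k+1}$. This yields
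\[
\nu_{k+1}\le(1-\alpha)^{1/4}(1+2\theta+2N^{-1/2})\,\nu_k+2\sigma\sqrt d,\qquad\nu_1\le2\sigma\sqrt d.
\]
By~\eqref{eq:small}, $\sup_k\nu_k\le C\sigma\sqrt d$. The martingale differences $\zeta_k=V_k'-\E[V_k'\mid\F_{k-1}]$ satisfy $\E\zeta_k^2\le\nu_k^4/N$, and $V_k\le2d\sigma^2/\alpha+\sum_{j\le k}\rho^{k-j}\zeta_j$. Chebyshev's inequality proves the third claim.

\subsection{Motion of the centroid}
The increment $m_{n+1}-m_n$ equals $h_n$ plus a martingale difference of conditional variance at most $(V_n+d\sigma^2)/N$. Apply Lemma~\ref{lem:differential} from generation $\max\{n-B,0\}$. With~\eqref{eq:small} and~\eqref{eq:spread} this gives, for all $n$ and $k$,
\begin{equation}\label{eq:centroid}
\|h_n\|_{L^2}\le C\theta\Lambda,\qquad\|m_{k+B}-m_k\|_{L^2}\le C\bigl(B\theta\Lambda+\sigma\sqrt{Bd/N}\bigr).
\end{equation}
Using $\|h_n\|^2\le\theta^2V_n$ instead gives the conditional bound
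\begin{equation}\label{eq:centroid-cond}
\E[\|m_{k+B}-m_k\|^2\mid\F_k]\le CB^2(\theta^2+N^{-1})(V_k+d\sigma^2)\le1\quad\text{on }\{V_k\le1\}.
\end{equation}

Define $\Upsilon_k:=\|m_{k+B}-y_*\|^2$. For $n=k+B$, expanding the square yields
\begin{equation}\label{eq:increment}
\E[\Upsilon_{k+1}-\Upsilon_k\mid\F_n]\le2\langle m_k-y_*,h_n\rangle+r_k,
\end{equation}
where $r_k:=2\|m_n-m_k\|\|h_n\|+\|h_n\|^2+(V_n+d\sigma^2)/N$. By~\eqref{eq:small}, $x:=Bd/N=o(1)\sqrt d/\omega^2$. By~\eqref{eq:centroid} and~\eqref{eq:small},
\begin{equation}\label{eq:remainder}
\E r_k\le C\theta\sigma^2\Bigl(x+B^3\theta+B\sqrt x+\frac d{\theta N}\Bigr)=o(1)\,\frac{\theta\sigma^2\sqrt d}\omega=o(1)\,\theta\Gamma.
\end{equation}

\subsection{Drift before stopping}
Let $\tau$ be the first $k$ at which~\eqref{eq:success} holds or $\|m_k-y_*\|>10$. On $\{\tau>k\}$, apply Theorem~\ref{thm:shape} given $\F_k$ to the window from $k$ to $n=k+B$. By~\eqref{eq:small} and~\eqref{eq:spread}, the error~\eqref{eq:shape-error} has expectation at most $\eta:=C(B\theta+(\eps/d)^2)$.

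Put $\Xi=\langle m_k-y_*,G-G'\rangle$. On $\{\tau>k\}$ this is a mixture of centered Gaussians with standard deviations at most $15\bar s$, and
\[
|\Psi_{m_k}(X_I^n,X_J^n)-\Psi_{m_k}(G,G')|\le10\bigl(\|X_I^n-G\|+\|X_J^n-G'\|\bigr)+2|\Xi|\,\one_{\{(X_I^n,X_J^n)\ne(G,G')\}}.
\]
Split the last term at $|\Xi|=60\bar s\sqrt\ell$. The expectation of the right side on $\{\tau>k\}$ is then at most
\[
C\bar s\bigl(\sqrt\ell\,\eta+e^{-8\ell}\bigr)\le C\sigma\bigl(\ell^2\theta+\ell(\eps/d)^2\bigr)=o(1)\,\Gamma.
\]

Let $E_k=\{V_k\le\eps^2/16,\ \|M-m_k\|\le\eps/16\}$. This event is determined by $\F_k$ and the pedigree of the window. On $E_k\cap\{\tau>k\}$,
\[
g(y_*)-\Delta+\eps\le f_*+\eps<\frac1N\sum_if(X_i^k)\le g(m_k)+\frac\eps4+\Delta,
\]
so $g(m_k)-g(y_*)\ge\eps/2$. Proposition~\ref{prop:drift} therefore applies, with the $\omega$ of~\eqref{eq:parameters}. Given $\F_k$ and the pedigree, it bounds the mean of $\Psi_{m_k}(G,G')$ below by $(c_1-o(1))\Gamma$. Here we used $d\ge C_0\log(1/\eps)$ to absorb the exponential term.

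By~\eqref{eq:spread} and Theorem~\ref{thm:shape}(a), the event $\{\tau>k\}\setminus E_k$ has probability at most $C(\theta^2+N^{-1})\le C\theta$. On it the same conditional mean is at least $-15\bar s$, and $\bar s\theta=o(1)\Gamma$. Combining these estimates with~\eqref{eq:differential}, \eqref{eq:increment}, and~\eqref{eq:remainder} gives
\begin{equation}\label{eq:stopped}
\E\bigl[(\Upsilon_{k+1}-\Upsilon_k)\one_{\{\tau>k\}}\bigr]\le-\theta\Gamma\bigl(c_1\Prob(\tau>k)-o(1)\bigr).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:budget}}
Let $K=\lceil40/(c_1\theta\Gamma)\rceil$. By~\eqref{eq:centroid-cond}, $\E\Upsilon_0\le4$. Summing~\eqref{eq:stopped} over $k<K$ gives
\[
\E\Upsilon_{\tau\wedge K}+c_1\theta\Gamma\,\E[\tau\wedge K]\le4+o(1)\le5.
\]
Hence $\Prob(\tau\ge K)\le\frac18$. On $\{\tau=k,\ \|m_k-y_*\|>10,\ V_k\le1\}$, inequality~\eqref{eq:centroid-cond} gives $\E[\Upsilon_k\mid\F_k]\ge81$. The union of these events over $k<K$ thus has probability at most $\frac5{81}$. Finally, by~\eqref{eq:spread} and the condition on $N$,
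\[
\Prob\Bigl(\max_{k<K}V_k>1\Bigr)\le\frac{CKd^2\sigma^4}N\le\frac{Cd^{3/2}\sigma^3}{C_0\eps}=o(1).
\]
Outside these three events, \eqref{eq:success} holds at generation $\tau<K$. For suitable $c_0,C_0$, their total probability is below $\frac14$ and $K\le C_0\omega/(\theta\sigma\eps)$.\qed

\section{The Plateau Barrier: Proof}\label{app:plateau}

We prove Theorem~\ref{thm:plateau}. Choose a multiple $r$ of $\Delta$ in $[2\eps,3\eps)$ and put $\delta=\Delta/r$, so that $\Delta/(3\eps)\le\delta\le\frac12$. Use the coordinates $x=(y-y_*)/r$, rescale the variances accordingly, and write $q=\|x\|^2$. Then $f$ is constant on $\{1\le q\le1+2\delta\}$, the initial point has $q>1+2\delta$, and every $\eps$-optimal point has $q<1$. Fix $a\in(0,\delta/16]$ and put
\[
q_*=1+\delta,\qquad t_1=\frac{8a}d,\qquad t_2=\frac\delta{2d}\ge t_1,\qquad\chi=3e^{-da/16}.
\]

\subsection{One lineage}
For $q_0\in[1,q_*]$, let the \emph{tube} $\mathcal T(q_0)$ consist of the pairs $(x,t)$ such that
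\[
q\ge q_0-a,\qquad q\le1+2\delta\ \text{ if }t\le t_2,\qquad q\ge q_0+2a\ \text{ if }t\ge t_1.
\]

\begin{lemma}[Outward drift]\label{lem:tube}
Let $x_t$ be a standard Brownian motion in $\R^d$, and let $q_t=\|x_t\|^2$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*,itemsep=2pt]
\item If $0<z\le3$ and $q_0\ge z+a$, then $\Prob(\inf_tq_t\le z)\le e^{-da/16}$.
\item If $q_0\in[1,q_*]$, then $(x_t,t)$ ever leaves $\mathcal T(q_0)$ with probability at most $\chi$.
\end{enumerate}
\end{lemma}

\begin{proof}
The hitting probability in (i) is $(z/q_0)^{(d-2)/2}\le(1-a/4)^{d/4}$. For (ii), the martingale $L_t=q_t-q_0-dt$ has quadratic variation at most $12t$ until $q_t$ reaches $3$. Apply Ville's inequality to its exponential martingales with parameters $\pm d/12$. Except with probability $2e^{-da/12}$, we have $|L_t|<a+dt/2$ up to that time. On this event, for $t\le t_2$,
\[
q_0-a+dt/2<q_t<q_0+a+3dt/2<1+2\delta,
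\]
and in particular the level $3$ is not reached by time $t_2$. Since $q_{t_1}>q_0+3a$, part~(i) applied at time $t_1$ with $z=q_0+2a$ completes the proof.
\end{proof}

\subsection{Families}
A step from a parent to its offspring is \emph{exceptional} in either of two cases:
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item the parent has $q\ge q_*$ and the offspring has $q<q_*-a$;
\item the parent has $q\in[q_*-2a,q_*)$, the variance is at least $t_1$, and the offspring has $q<q_*$.
\end{itemize}
Only steps of positive variance can be exceptional. By Lemma~\ref{lem:tube}, one occurs with probability at most $Q\chi$.

A \emph{founder} is an individual with squared radius $q_0\in[q_*-a,q_*)$ whose parent has $q\ge q_*$. There are at most $Q$ founders. The \emph{family} of a founder consists of the founder and all its descendants through steps of variance less than $t_1$. The \emph{age} $t$ of a member is the sum of the variances on its line from the founder. Different families may overlap.

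Stop a family at the first generation in which it has no member of age below $t_1$, or has a member of age above $t_2$, or has a member with $(x,t)\notin\mathcal T(q_0)$. In each earlier generation all its members have $1\le q\le1+2\delta$, and hence equal objective values. The family \emph{fails} if, in the stopping generation,
\begin{enumerate}[label=(E\arabic*),leftmargin=*,itemsep=2pt]
\item some member is outside the tube, or
\item one member has age above $t_2$ and another has age below $t_1$.
\end{enumerate}
A family that does not fail stays in the tube up to and including its stopping generation. If it stops, all its members in that generation have age at least $t_1$, and so $q\ge q_0+2a\ge q_*$.

\begin{lemma}[Reduction to families]\label{lem:reduction}
If no step is exceptional and no family fails, then every individual has $q\ge1$.
\end{lemma}

\begin{proof}
Take an individual with $q<q_*$, and follow its line from its last ancestor with $q\ge q_*$. The next individual on the line is a founder. Suppose that an individual on the line belongs to this founder's family and precedes the stopping generation. It then has $q\in[q_*-2a,q_*)$. Its successor on the line has $q<q_*$, and the step is not exceptional, so its variance is below $t_1$. The successor is therefore a member. It cannot belong to the stopping generation, again because $q<q_*$. By induction, the chosen individual lies in the tube and has $q\ge q_*-2a\ge1$.
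\end{proof}

\subsection{Family averages}
\begin{lemma}[Failure probability]\label{lem:failure}
Given the history through the birth of a founder, its family satisfies $\Prob(\mathrm{E1})\le Q\chi$ and $\Prob(\mathrm{E2})\le5Qe^{-\delta/(80a)}$. For a synchronous scheme, \textup{(E2)} is impossible.
\end{lemma}

\begin{proof}
For a nonnegative function $\phi(x,t)$ of position and age, let $[\phi]_k$ be its average over the members in generation $k$, taken to be zero if there are none. Put $H_v\phi(x,t)=\E\phi(x+\sqrt vZ,t+v)$.

Consider a generation $k$ before stopping. Condition on the history, the plan, and the set $S$ of indices that $\pi$ maps into the family. This determines which offspring are members, namely those with $p(i)\in S$ and $v_i<t_1$. The current members have equal objective values, so $\pi$ restricted to $S$ is a uniform bijection onto them. Each member of the next generation thus has a parent that is uniform in the family. Let $\kappa_k$ be the empirical law of the variances of these offspring, or the point mass at $0$ if there are none. Under the stated conditioning,
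\begin{equation}\label{eq:average}
\E\,[\phi]_{k+1}\le\int[H_v\phi]_k\,\kappa_k(dv).
\end{equation}

Let $\phi(x,t)$ be the probability that space-time Brownian motion started at $(x,t)$ is ever outside $\mathcal T(q_0)$, counting its initial time. The Markov property gives $H_v\phi\le\phi$. So $[\phi]_k$, stopped with the family, is a supermartingale. It starts at a value of at most $\chi$ by Lemma~\ref{lem:tube}, and on (E1) it reaches $1/Q$. Ville's inequality gives the first bound.

For the second, let $\bar v_k$ be the mean of $v/t_1$ under $\kappa_k$. Let $\Sigma_k$ be the sum of the $\bar v_j$ from the founder's generation through generation $k-1$. On $[0,1]$ we have $e^{-z}\le1-z/2$ and $e^z\le1+2z$. By~\eqref{eq:average}, the stopped processes
\[
\mathsf A_k=e^{\Sigma_k/2}\,[e^{-t/t_1}]_k,\qquad\mathsf B_k=e^{-2\Sigma_k}\,[e^{t/t_1}]_k
\]
are nonnegative supermartingales started at $1$. In the product $\mathsf A_k^4\mathsf B_k$ the terms in $\Sigma_k$ cancel. On (E2) this product reaches $e^{t_2/t_1-4}/Q^5$, so one of the two processes reaches $e^{(t_2/t_1-4)/5}/Q$. Since $t_2/t_1=\delta/(16a)$, Ville's inequality bounds the probability by $2e^{4/5}Qe^{-\delta/(80a)}\le5Qe^{-\delta/(80a)}$.

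In a synchronous scheme, all members in one generation have the same age.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:plateau}}
List the founders in order of birth and apply Lemma~\ref{lem:failure} to each. By Lemma~\ref{lem:reduction}, an $\eps$-optimal point appears with probability at most
\[
Q\chi+Q\bigl(Q\chi+5Qe^{-\delta/(80a)}\bigr)\le Q^2\bigl(6e^{-da/16}+5e^{-\delta/(80a)}\bigr).
\]
For a synchronous scheme the last term is absent. The choice $a=\delta/16$ and the inequality $\delta\ge\Delta/(3\eps)$ then give the stated bound.

In general take $a=\sqrt{\delta/(5d)}$. Both exponents then equal $\frac1{16}\sqrt{d\delta/5}\ge\frac1{62}\sqrt{d\Delta/\eps}$. This choice satisfies $a\le\delta/16$ when $d\delta\ge256/5$. When $d\delta<256/5$, the stated bound exceeds one.\qed

\end{document}
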